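\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\C}{\mathbb C}
\newcommand{\db}{\bar\partial}

\begin{document}

\begin{center}{\large\bf Fluctuation formula for the two-dimensional plasma
with hard walls}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\begin{quote}\small
Smooth linear statistics of the two-dimensional one-component plasma are
studied in the presence of hard walls, for a smooth potential and a connected,
smoothly bounded droplet of positive density and arbitrary shape. If the walls
of the droplet carry a strictly positive macroscopic surface charge, we prove
at every coupling $\Gamma>0$ that the centred statistic is asymptotically
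Gaussian. Its variance is the sum of the bulk and surface terms predicted by
Coulomb gas theory. Without the condition on the surface charge we prove the
same for $\Gamma\le2$, and show for larger $\Gamma$ that the only possible
correction is an independent surface dipole term.
\end{quote}
\vspace{3mm}

The polarizability of a conductor depends on its shape, and by linear response
so do the thermal fluctuations of its dipole moment. For classical Coulomb
systems, Choquard, Piller and Rentsch \cite{CPR} traced this dependence to the
slow decay of the charge correlations along the walls of the container, which
had been found by Jancovici \cite{Ja82,Ja95}. The dipole moment is an example
of a linear statistic, that is, a sum $\sum_jf(z_j)$ over the particles.
Forrester \cite{Fo} applied this theory to the two-dimensional one-component
plasma, which at coupling $\Gamma=2$ describes the eigenvalues of complex
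Gaussian matrices. He predicted that a smooth linear statistic is Gaussian,
with a variance of order one made up of a bulk term and a surface term.

When the plasma is held together by a smooth potential alone, the prediction
is now a theorem. It was proved for $\Gamma=2$ in \cite{RV,AHM} and for all
$\Gamma$ by Lebl\'e and Serfaty \cite{LS}; see \cite{BBNY,Se} for statistics
supported in the bulk and \cite{BLS} for higher cumulants. Much less is known
for hard walls, although they are the setting of the original physical
argument. In random matrix theory they arise when the eigenvalues are
conditioned to avoid a region. The rigorous results known to us are for
$\Gamma=2$, either in a symmetric geometry \cite{CPR,ACCL,SF} or with no
background charge \cite{JV}, or else for particles restricted to a curve
\cite{CJ,JW}. The proof in \cite{LS} creates surface charge by moving the edge
of the plasma, and a wall forbids this motion.

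In this Letter we prove the formula for smooth walls of any shape: at every
$\Gamma$ if the walls are charged, and for $\Gamma\le2$ whether or not they
are.

To fix the model, let $\Lambda$ be the plane, or the closure of a planar domain
with smooth compact boundary. Let $V\in C^\infty(\Lambda)$ and
$g(z)=-\log|z|$. The configuration $Z=\{z_1,\dots,z_N\}\subset\Lambda$ has
probability density proportional to
\begin{equation}\label{H}
e^{-\Gamma H},\qquad H=\sum_{j<k}g(z_j-z_k)+N\sum_jV(z_j),
\end{equation}
and averages are written $\langle\cdot\rangle$. We assume throughout that the
equilibrium measure has the form
\begin{equation}\label{mu}
\mu=\rho\,1_\Omega\,dA+\tau\,ds ,
\end{equation}
where the droplet $\Omega\subset\Lambda$ is bounded, open and connected with
$C^\infty$ boundary, and $ds$ is arc length on $\partial\Omega$. More
precisely, $\mu$ is a probability measure with the following properties.
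\begin{itemize}
\item[(i)] The function $\zeta=V+g*\mu+{\rm const}$ vanishes on $\Omega$, and
$\zeta\ge c\,\dist(\cdot,\Omega)^2$ on $\Lambda$ for some $c>0$.
\item[(ii)] The density $\rho=\Delta V/2\pi$ is positive on $\overline\Omega$.
\item[(iii)] Each component of $\partial\Omega$ is either a component of
$\partial\Lambda$ (a {\it wall}) or disjoint from $\partial\Lambda$ (a {\it
soft edge}). The function $\tau\ge0$ is smooth and vanishes on soft edges.
\end{itemize}
A wall is called {\it charged} if $\tau>0$ everywhere on it.

For example, take the quadratic potentials of \cite{Fo}, whose unconstrained
droplet is a disk or an ellipse, and let $\partial\Lambda$ lie in the interior
of that droplet. The excluded charge is then swept onto $\partial\Lambda$, and
all walls are charged by Hopf's lemma. This covers both conditioning the
particles to lie in a given region and conditioning on a hole. The neutral
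container of \cite{CPR} is the case $\Lambda=\overline\Omega$, $\tau=0$.

Let $f$ be real, smooth and bounded on $\Lambda$. Write $f^\Omega$ for the
continuous function which equals $f$ on $\overline\Omega$ and is bounded and
harmonic elsewhere. The predicted variance is
\begin{equation}\label{sigma}
\sigma^2=\sigma^2_{\rm bulk}+\sigma^2_{\rm surface}
=\frac1{2\pi\Gamma}\int_\Omega|\nabla f|^2\,dA
+\frac1{2\pi\Gamma}\int_{\C\setminus\Omega}|\nabla f^\Omega|^2\,dA .
\end{equation}
For a disk the second term is $(2/\Gamma)\sum_{n\ge1}n|f_n|^2$, where the
$f_n$ are the Fourier coefficients of $f$ on the boundary.

\begin{theorem}\label{T1}
Assume (i)--(iii). Suppose either that every wall is charged and $\Gamma>0$ is
arbitrary, or that $0<\Gamma\le2$. Then as $N\to\infty$,
$\sum_jf(z_j)-\langle\sum_jf(z_j)\rangle$ converges in distribution and in all
moments to a centred Gaussian with variance (\ref{sigma}).
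\end{theorem}

We deduce this from a decomposition which holds in all cases. Put
$\nu=\sum_j\delta_{z_j}$ and $X(f)=\int f\,d(\nu-N\mu)$. With $\mathbf n$ the
outward normal of $\Omega$, define
\begin{equation}\label{mf}
m_f=-\frac{\Delta f^\Omega}{2\pi}=-\frac{\Delta f}{2\pi}1_\Omega\,dA+b_f\,ds,
\qquad
b_f=\frac1{2\pi}\big(\partial_{\mathbf n}f-\partial_{\mathbf n}f^\Omega|_{\rm
outside}\big).
\end{equation}
The measure $m_f$ has total mass zero. Near $\partial\Omega$ we use
coordinates $(s,y)$, where $s$ is the arc length coordinate of the nearest
boundary point and $y$ is the signed distance, positive in $\Omega$. Fix a
smooth $\kappa$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For
$b\in C^\infty(\partial\Omega)$ set
\begin{equation}\label{D}
D(b)=X(u_b),\qquad u_b=-2\pi\,b(s)\,y\,\kappa(|y|/\delta),\qquad
\delta=N^{-2/5}.
\end{equation}
Thus $D(b)$ is the dipole density of a thin boundary layer, or equivalently
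the drop of the potential across it, integrated against $b$.

\begin{theorem}\label{T2}
Assume (i)--(iii) and let $\Gamma>0$. Put $D=D(b_f)$ and $Y=X(f)-D$. Then $Y$
converges in distribution and in all moments to a Gaussian with variance
(\ref{sigma}) and mean $\bar Y=(\frac14-\frac1\Gamma)\int\log\rho\,dm_f$.
Moreover, for all real $k,l$,
\[
\langle e^{ikY+ilD}\rangle-e^{ik\bar Y-k^2\sigma^2/2}\langle e^{ilD}\rangle\to0,
\qquad \Var X(f)=\sigma^2+\Var D+o(1).
\]
\end{theorem}

So (\ref{sigma}) is always an asymptotic lower bound for the variance, and it
is attained exactly when $\Var D\to0$. We do not decide whether this happens
for $\Gamma>2$ at a wall which is not charged. Heuristically it could fail in
a crystalline phase, where the potential drop should depend on the orientation
of the lattice relative to the wall.

The proofs use no expansion of the free energy. They rest on two
rearrangements of the particles. Turning a small disk through a right angle
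shows that the electric stress is isotropic. Exchanging small patches between
two independent copies of the plasma shows that the potential drop at a
charged wall does not fluctuate. The reduction of a central limit theorem to
isotropy of the stress is taken from \cite{AHM,LS,BBNY}, and our cutting of
electric fields is in the spirit of the screening construction of \cite{AS}.
When there are no walls we obtain a short proof of the macroscopic theorem of
\cite{LS} for smooth data and a connected droplet.

We write $A\lesssim B$ for $|A|\le CB$, and $A\prec B$ or $A=O_\prec(B)$ for
$|A|\le C(\log N)^CB$. An event holds with overwhelming probability (w.o.p.)
if it fails with probability $O(N^{-p})$ for every $p$. The norm $\|\cdot\|$
is that of $L^2(\C)$, and $\|\cdot\|_1$ is total variation. Vectors are
identified with complex numbers, and $S_\#$ is push-forward by a map $S$.

\medskip
Our first task is to bound the electric potential. Put $K=(\log N)^2$ and
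$\eta=e^{-3K}$. Let $\nu^\eta$ be obtained from $\nu$ by spreading each charge
uniformly over the circle of radius $\eta$ about it, and set
\[
\Phi=g*(\nu^\eta-N\mu),\qquad E=-\nabla\Phi/2\pi,\qquad
\dv E=\nu^\eta-N\mu .
\]
All test functions below have Lipschitz constant at most $N^C$, so $\nu$ and
$\nu^\eta$ can be interchanged in linear statistics with negligible error. The
next argument is related to those of \cite{AR,Th}.

\begin{lemma}\label{L1}
The conditional density of one particle given the others is at most $CN^2$.
W.o.p.\ the configuration is {\rm good}, meaning that
\[
\min_{j\ne k}|z_j-z_k|\ge e^{-K},\qquad
\max_j\dist(z_j,\Omega)\lesssim\sqrt{K/N},\qquad \sup_\C|\Phi|\lesssim K .
\]
\end{lemma}

\begin{proof}
Let $\Phi_j=\sum_{k\ne j}g(\cdot-z_k)-Ng*\mu$. It is superharmonic off
$\overline\Omega$ and tends to $+\infty$ at infinity, so its minimum $M_j$ is
attained in $\overline\Omega$. The function $e^{M_j-\Phi_j}\le1$ is the modulus
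of a polynomial times $e^{Ng*\mu}$, and $g*\mu$ is Lipschitz. Cauchy's
estimate on disks of radius $1/N$ shows that $e^{M_j-\Phi_j}$ is
$CN$-Lipschitz. Hence $\int_\Omega e^{\Gamma(M_j-\Phi_j)}\gtrsim N^{-2}$, and
the conditional density of $z_j$ is at most
$CN^2e^{-\Gamma(\Phi_j-M_j+N\zeta)}$. It follows that w.o.p.\ the particles
are separated as stated and
\[
\Phi_j(z_j)-M_j+N\zeta(z_j)\le K\quad\hbox{for all }j .
\]
By (i) this gives the bound on $\dist(z_j,\Omega)$.

The function $\Phi$ is bounded, and is subharmonic off the small circles. Its
maximum is therefore attained on one of them, say the one about $z_j$, where
$\Phi=\Phi_j+3K\le M_j+4K+1$. Within distance one of $\Omega$ and outside the
small disks, $\Phi=\Phi_j+g(\cdot-z_j)\ge M_j-C$. On each small disk $\Phi$
oscillates by $o(1)$, and off $\overline\Omega$ it is superharmonic. So
$\Phi\ge M_j-C-1$ everywhere. Since $\Phi(\infty)=0$, the lemma follows.
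\end{proof}

We record two consequences for good configurations. If $\varphi$ has compact
support and $\Delta\varphi$ is a measure, then
\begin{equation}\label{lin}
\int\varphi\,d(\nu^\eta-N\mu)=-\frac1{2\pi}\int\Phi\,\Delta\varphi
\prec\|\Delta\varphi\|_1 .
\end{equation}
Also $\int\varphi|\nabla\Phi|^2=2\pi\int\varphi\Phi\,d(\nu^\eta-N\mu)
+\frac12\int\Phi^2\Delta\varphi$. Let $A_w$ be the $w$-neighbourhood of a
bounded set $A$, with $w\ge N^{-2}$. Taking for $\varphi$ a smoothed indicator
of $A$ supported in $A_w$ gives
\begin{equation}\label{loc}
\nu(A)+\int_A|E|^2\prec N\mu(A_w)+w^{-2}\,{\rm area}(A_w).
\end{equation}
We call the left side the {\it weight} of $A$.

\medskip
Next we describe how rearrangements will be estimated. For an orientation
preserving diffeomorphism $S$ of the plane, with Jacobian $J$ and
$\beta=\db S/\partial S$, put $S_*F=(J^{-1}DS\,F)\circ S^{-1}$. Then
$\dv S_*F=S_\#\dv F$. If $|\beta|\le\frac12$,
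\begin{equation}\label{piola}
\|S_*F\|^2=\int\frac{|F+\beta\bar F|^2}{1-|\beta|^2}
=\|F\|^2+2\Re\int\bar\beta F^2+O(\|\beta F\|^2).
\end{equation}
If $S$ is the time $t$ flow of a field $\psi$, and $t|D\psi|$ is small, then
\begin{equation}\label{flow}
\beta-t\,\db\psi,\qquad \log J-t\dv\psi,\qquad 2\log|\partial S|-t\dv\psi
\quad\hbox{are all }O(t^2M),
\end{equation}
where $M(z)$ is the maximum of $|D\psi|^2+|\psi||D^2\psi|$ on the trajectory of
$z$.

Suppose that $\tilde Z$ consists of $N$ points $S_j(z_j)$ at mutual distances
at least $ce^{-K}$. Here the $S_j$ are such diffeomorphisms, uniformly
bi-Lipschitz and with $|D^2S_j|\le N^C$. Let $\tilde\nu$ be the sum of the
images of the smeared charges. Whenever $\dv\tilde E=\tilde\nu-N\mu$, we have
\begin{equation}\label{thomson}
H(\tilde Z)\le\pi\|\tilde E\|^2+\frac12\sum_j\log|\partial S_j(z_j)|
+N\sum_j\zeta(S_jz_j)+C_N+o(1),
\end{equation}
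with $C_N$ deterministic, and with equality when $S_j={\rm id}$ and
$\tilde E=E$. To see this, expand $\frac12\iint g\,d(\tilde\nu-N\mu)^{\otimes2}$.
This quantity is at most $\pi\|\tilde E\|^2$, because the gradient field has
the least norm among fields of given divergence. Smearing changes the mutual
and background terms by $o(1)$. The image of a small circle under
$z\mapsto\alpha z+\alpha'\bar z$, $|\alpha'|<|\alpha|$, has self-energy
$-\frac12\log(|\alpha|\eta)$, which accounts for the sum of logarithms. None
of our rearrangements changes the total of the $\zeta$ terms.

We also use the following change of variables. Suppose that on some event a
measurable map, made up of local diffeomorphisms, lowers the energy by at
least $G$. Suppose that it has Jacobian at least $e^{-G'}$ and is at most
$e^{G'}$-to-one. Then
\begin{equation}\label{peierls}
\Pr({\rm event})\le e^{-\Gamma G+2G'} .
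\end{equation}

Rearranging part of the plasma requires that we first cut it out. Let
$1\le n\le N$, $N^{-1}\le a\le1$ and $w=an^{-1/4}$. A {\it cut of size $n$ and
radius $a$} is a smooth function $\chi:\C\to[0,1]$, supported in a disk of
radius $2a$, with these properties:
\begin{itemize}
\item $|D^i\chi|\lesssim w^{-i}$ for $i=1,2$;
\item the concentric disk of radius $4a$ has $N\mu$-mass $\lesssim n$;
\item the $w$-neighbourhood of the {\it seam} $\{0<\chi<1\}$ has area
$\lesssim aw$ and $N\mu$-mass $\lesssim n^{3/4}$.
\end{itemize}
Let $B$ be the concentric disk of radius $3a$, and $\lambda_B$ the uniform
probability measure on $B$. By (\ref{loc}), $B$ has weight $\prec n$ and the
seam has weight $\prec n^{3/4}$. A {\it radial} cut is one which is
rotationally symmetric, equals $1$ up to radius $a$ and vanishes beyond radius
$a+w$.

\begin{lemma}\label{L2}
Given a cut and a good configuration, there is a set $I$ of particles,
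containing those with $\chi=1$ and none with $\chi=0$, whose smeared charge
satisfies
\[
\nu_I^\eta-\chi N\mu=\dv(\chi E+e)+q\lambda_B .
\]
Here $e$ is supported in $B$, $q$ is a number, and $\|e\|+|q|\prec n^{3/8}$.
\end{lemma}

\begin{proof}
Give $H^1(B)$ the squared norm $\int_B(|\nabla\varphi|^2+a^{-2}\varphi^2)$. By
the Poincar\'e inequality and the Riesz theorem, it is enough to show that
\[
\nu_I^\eta-\chi N\mu-\dv(\chi E)=(\nu_I^\eta-\chi\nu^\eta)-\nabla\chi\cdot E
\]
has dual norm $\prec n^{3/8}$. Put each $z_j$ in $I$ independently with
probability $\chi(z_j)$. A smeared charge has squared dual norm
$\lesssim\log(a/\eta)\prec1$, and only the particles of the seam are random.
The first term on the right therefore has mean square norm $\prec n^{3/4}$,
and we fix an $I$ which achieves this. For the second term, if $\varphi$ has
norm one,
\[
2\pi\int\varphi\,\nabla\chi\cdot E
=\int\Phi\,(\nabla\varphi\cdot\nabla\chi+\varphi\Delta\chi)
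\prec\|\nabla\chi\|+a\|\Delta\chi\|\lesssim(a/w)^{3/2}=n^{3/8}.\qedhere
\]
\end{proof}

\medskip
We can now show that the stress is isotropic. Its traceless part is
represented by the complex square $E^2$, which changes sign under a rotation
through a right angle.

\begin{lemma}\label{L3}
Let $r=N^{-9/20}$. W.o.p., for all Lipschitz functions $\varphi$ supported in
$\Omega$ at distance at least $10r$ from $\partial\Omega$,
\begin{equation}\label{iso}
\int\varphi E^2\prec N\int\Big(N^{-1/160}|\varphi(z)|
+r\sup_{|z'-z|\le2r}|\nabla\varphi(z')|\Big)\,dA(z).
\end{equation}
\end{lemma}

\begin{proof}
Put $n=Nr^2=N^{1/10}$. Let $P$ be a disk of radius $r$ whose centre, taken as
the origin, lies in $\Omega$ at distance at least $5r$ from $\partial\Omega$.
We claim that w.o.p., uniformly in $P$,
\begin{equation}\label{disk}
\int_PE^2\prec n^{15/16}.
\end{equation}
By Lemma \ref{L1} we may assume that $Z$ is good and that
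$|iz_j-z_k|\ge e^{-K}$ for $j\ne k$.

Apply Lemma \ref{L2} to a radial cut of radius $r$. Let $Z^*$ be obtained by
applying $R(z)=iz$ to the particles of $I$. Since $R$ preserves $\lambda_B$,
the smeared charge of $Z^*$ minus $N\mu$ is
\[
\dv\big((1-\chi)E-e+R_*(\chi E+e)\big)+\big(R_\#(\chi N\mu)-\chi N\mu\big).
\]
The last bracket has mass zero and density $O(Nr)$. It is thus the divergence
of a field supported in $B$, of norm $\lesssim Nr^3\le1$. So the whole
expression equals $\dv E^*$, where
\[
E^*=1_PR_*E+1_{\C\setminus P}E+e^*,\qquad \|e^*\|\prec n^{3/8},
\]
and $e^*$ is supported in $B$. Note that $\int_P(R_*E)^2=-\int_PE^2$.

Fix $\epsilon\in\{\pm1,\pm i\}$. Cutting off a stream function gives a
divergence free field $\psi$, supported in $B$ and equal to $\epsilon\bar z$
on $P$, with $|D^i\psi|\lesssim r^{1-i}$. Its flow $S_t$ preserves area. Hence
$(S_t)_\#N\mu-N\mu$ is again the divergence of a field of norm $\lesssim1$
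supported in $B$. Take $t=n^{-1/16}$ and put
$T=2\pi\Re\int\overline{\db\psi}\,E^2$. As $B$ has weight $\prec n$,
(\ref{piola})--(\ref{thomson}) give
\begin{align*}
H(S_{-t}Z)-H(Z)&\le-tT+O_\prec(n^{7/8}),\\
H(S_tZ^*)-H(Z)&\le tT-4\pi t\Re\Big(\bar\epsilon\int_PE^2\Big)
+O_\prec(n^{7/8}).
\end{align*}
Suppose that $\Re(\bar\epsilon\int_PE^2)\ge(\log N)^{C}n^{15/16}$ with $C$
large. Adding the two inequalities, we see that one of the two moves lowers
the energy by at least $n^{7/8}$. Both moves have Jacobian one. The first is
injective. The second can be undone once we know which particles of the seam
were rotated, so it is $\exp O_\prec(n^{3/4})$-to-one. Now (\ref{peierls})
proves (\ref{disk}).

By (\ref{loc}), moving the centre by $N^{-1/2}$ changes $\int_PE^2$ by
$O_\prec(n^{1/2})$. A union bound over a grid therefore gives (\ref{disk})
simultaneously for all centres at distance at least $10r$ from
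$\partial\Omega$. Finally, replace $\varphi$ by its average over disks of
radius $r$. The averaged function gives the first term of (\ref{iso}) by
(\ref{disk}), and the difference gives the second by (\ref{loc}).
\end{proof}

\medskip
The Gaussian law follows by integration by parts. Let $\psi$ be a smooth field
with compact support in the interior of $\Lambda$ and $C^3$ norm at most
$N^C$. For a bounded smooth function $F$ of the configuration,
\begin{equation}\label{ward}
\langle W_\psi F\rangle=\frac1{\Gamma N}
\Big\langle\sum_j\psi(z_j)\cdot\nabla_jF\Big\rangle,\qquad
W_\psi=\frac1N\sum_j\Big(\psi(z_j)\cdot\nabla_jH-\frac{\dv\psi(z_j)}\Gamma\Big).
\end{equation}
On good configurations, up to a negligible error,
\begin{equation}\label{W}
W_\psi=-\int\Phi\dv(\mu\psi)+\sum_j(\psi\cdot\nabla\zeta)(z_j)
+\Big(\frac14-\frac1\Gamma\Big)\frac1N\sum_j\dv\psi(z_j)
+\frac{2\pi}N\Re\int\overline{\db\psi}\,E^2 .
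\end{equation}
Indeed, expand $\sum_j\psi\cdot\nabla_jH$ in powers of $\nu-N\mu$. The linear
part gives the first two terms. The quadratic part has the bounded kernel
$\frac12(\psi(z)-\psi(z'))\cdot\nabla g(z-z')$, with the diagonal omitted.
Smearing the charges adds a self term $-\frac14\dv\psi(z_j)$ for each
particle. The smeared double integral is
$-2\pi\int(\psi\cdot E)\dv E=2\pi\Re\int\overline{\db\psi}\,E^2$, as is seen by
mollifying and using $E\dv E=\dv(E\otimes E-\frac12|E|^2{\rm Id})$.

For every configuration $|W_\psi|\le N^C$, and likewise for $X(f)$ and $D(b)$.
Events which fail w.o.p.\ can therefore be ignored in the averages below.

Put $\gamma(x)=(x\kappa(x))'$, which equals $1$ on $[0,1]$ and $0$ on
$[2,\infty)$. The double layer
\begin{equation}\label{pb}
p_b:=-\frac1{2\pi}\Delta(u_b1_\Omega)
=b\,ds+\delta^{-1}\gamma'(y/\delta)\,b\,1_\Omega\,dA+O(\delta)
\end{equation}
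has bounded total variation. Here, and in similar formulas for measures, the
error is measured in $\|\cdot\|_1$. Its field has norm
$\|\nabla(u_b1_\Omega)\|/2\pi\lesssim\delta^{1/2}$. Also $D(b)\prec1$ by
(\ref{lin}). By (\ref{loc}) there are $O_\prec(N^{1/2})$ particles outside
$\Omega$, so that
\begin{equation}\label{out}
\sum_{z_j\notin\Omega}y_j^2\prec N^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $b=b_f$. Just outside a soft edge, $f-u_b=f^\Omega+O(y^2)$. Hence by
(\ref{out}),
\[
Y=\int\Phi\,d(m_f-p_b)+O_\prec(N^{-1/2}),
\]
and in particular $Y\prec1$. Since $\Omega$ is connected and $m_f$ has mass
zero, a Neumann problem gives a field $v\in C^\infty(\overline\Omega)$ with
$\dv(\rho v)=\Delta f/2\pi$ in $\Omega$ and $\rho v\cdot\mathbf n=b$ on
$\partial\Omega$. Take $\psi=(1-\gamma(y/\delta))\,v\,1_\Omega$, which vanishes
for $y\le\delta$. Then
\[
-\dv(\mu\psi)=m_f-p_b+O(\delta).
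\]
Consider the four terms of (\ref{W}). The first is $Y+O_\prec(\delta)$, and the
second is zero. In the third, (\ref{lin}) allows us to replace $\nu/N$ by $\mu$
with error $O_\prec(N^{-1}\delta^{-2})$, and
\[
\int\dv\psi\,d\mu=\int\log\rho\,\dv(\rho\psi)\,dA
=-\int\log\rho\,dm_f+O(\delta).
\]
The fourth is $O_\prec(N^{-1/160}+r/\delta)$ by (\ref{iso}). Thus
$W_\psi=Y-\bar Y+O_\prec(N^{-1/160})$ w.o.p. By (\ref{lin}) again,
\[
\frac1N\sum_j(\psi\cdot\nabla u_b)(z_j)\prec\delta,\qquad
\frac1N\sum_j(\psi\cdot\nabla f)(z_j)
=\int_\Omega\rho v\cdot\nabla f+O_\prec(\delta),
\]
and the last integral equals $\int f\,dm_f=\Gamma\sigma^2$. So if $F$ is a
polynomial in $Y$ and $D$, or $F=e^{ikY+ilD}$ with $k,l$ bounded, (\ref{ward})
becomes
\[
\langle(Y-\bar Y)F\rangle=\sigma^2\langle\partial F/\partial Y\rangle
+O_\prec(N^{-1/160}).
\]
Powers of $Y$ give the recurrence for the Gaussian moments. The choices $F=1$
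and $F=D$ give ${\rm Cov}(Y,D)\to0$. The exponential gives a linear
differential equation in $k$, whose solution is the stated factorization.
\end{proof}

\medskip
To obtain Theorem \ref{T1} it remains to prove that
\begin{equation}\label{goal}
\Var D(b)\lesssim N^{-c}
\end{equation}
for some $c>0$. Since $D(b)\prec1$ w.o.p., all its central moments then tend to
zero. By linearity we may suppose that $b$ is supported on one component of
$\partial\Omega$.

The easiest case is a soft edge, which is free to move. Take
$\psi=-(b/\rho)\gamma(|y|/\delta)\nabla y$, so that
$-\dv(\mu\psi)=p_b+O(\delta)$. Outside the edge
$\partial_y\zeta=2\pi\rho y+O(y^2)$, so $\psi\cdot\nabla\zeta=u_b+O(y^2)$ for
$-\delta\le y\le0$. By (\ref{out}), the first two terms of (\ref{W}) sum to
$D(b)+O_\prec(\delta)$. The third is deterministic up to
$O_\prec(N^{-1}\delta^{-2})$.

In the fourth term, the bounded part of $\db\psi$ contributes
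$O_\prec(\delta)$ by (\ref{loc}). The part containing $\gamma'/\delta$
contributes $O_\prec(N^{-1}\delta^{-2})$ outside $\Omega$ by (\ref{loc}), and
$O_\prec(N^{-1/160})$ inside by (\ref{iso}). Hence
$W_\psi=D(b)-c_N+O_\prec(N^{-1/160})$ with $c_N$ deterministic and bounded.
Since $N^{-1}\sum_j(\psi\cdot\nabla u_b)(z_j)\prec\delta$, the choice
$F=D(b)-c_N$ in (\ref{ward}) proves (\ref{goal}).

\medskip
Now consider any wall, with $\Gamma\le2$. We claim that for bounded real $u$,
\begin{equation}\label{neg}
\langle u(z_1)u(z_2)\rangle\le\langle u(z_1)\rangle^2 .
\end{equation}
The proof is the trickle-down argument of \cite{Op,ALOV}. It proceeds by
induction on $N$, for an arbitrary one-body weight which is positive almost
everywhere and has all moments.

For $N=2$, Schoenberg's theorem \cite{Sc} says that the kernel
$|z-z'|^\Gamma$, $0<\Gamma\le2$, is negative semidefinite on measures of mass
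zero. So some constant $c$ makes
$\langle(u(z_1)+c)(u(z_2)+c)\rangle\le0$, and this implies (\ref{neg}).

For $N>2$, let $\Pi u(z)=\langle u(z_1)\,|\,z_2=z\rangle$. This is a
self-adjoint contraction on $L^2$ of the one-point marginal. Conditioning on
$z_N$ only changes the one-body weight, so the induction hypothesis gives
$\Pi\le\Pi^2$. The spectrum of $\Pi$ thus lies in $[-1,0]\cup\{1\}$. Only
constants have eigenvalue $1$, because the two-point density is positive
almost everywhere. This proves (\ref{neg}).

Consequently $\Var D(b)\le\langle\sum_ju_b(z_j)^2\rangle$. By (\ref{loc}), the
layer $h\le y\le2h$ contains $O_\prec(Nh+h^{-1})$ particles. We sum over
dyadic $h\in[N^{-1},2\delta]$, and bound the contribution of $y\lesssim N^{-1}$
trivially. This gives $\Var D(b)\prec N\delta^3+\delta\lesssim N^{-1/5}$.

\medskip
We come to the main case, a charged wall at arbitrary $\Gamma$. The physical
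reason for (\ref{goal}) is that the dense layer on the wall and the bulk have
the same electrochemical potential. We avoid computing either chemical
potential by using two independent copies of the plasma. In one copy we
transfer $Q$ particles from the bulk to the wall, and in the other we transfer
$Q$ in the opposite direction, by handing small patches from one copy to the
other. The local free energies cancel, and what remains is $Q$ times the
difference of the two potential drops.

\begin{lemma}\label{L4}
Let $b$ be supported on a charged wall, with $\int b\,ds=1$. For two
independent configurations $Z,Z'$, w.o.p.\
$|D(b)(Z)-D(b)(Z')|\le N^{-1/200}$.
\end{lemma}

Such functions $b$ span the smooth functions on the wall. The lemma therefore
gives (\ref{goal}) and completes the proof of Theorem \ref{T1}.

\begin{proof}
Set
\[
n=N^{1/5},\quad Q=n^{15/16},\quad t=Q/N,\quad a_1=n/N,\quad a_2=(n/N)^{1/2}.
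\]
Let $x_1$ be the point $s=0$ of the wall and let $x_2$ be a fixed point of
$\Omega$. Radial cuts of radius $a_i$ about $x_i$ both have size $n$. Denote
their sum by $\chi$.

{\it The flow.} Choose a smooth probability measure $\lambda_1$ on the arc
$|s|\le a_1/4$, obtained by rescaling a fixed bump function. Since $\tau>0$,
there is a bounded smooth $\omega$ on the wall with
$-(\tau\omega)'\,ds=b\,ds-\lambda_1$. Let $\theta$ be an even smooth
probability density on $[-1,1]$, and put
\[
\tilde\omega(s,y)=\int\omega(s+yx)\theta(x)\,dx,\qquad
v_1=\tilde\omega\,\partial_s+y\,(\partial_s\tilde\omega)\,\partial_y,\qquad
\psi_1=\gamma(|y|/\delta)\,v_1 .
\]
The field $v_1$ is tangent to the wall, and
$|D^iv_1|\lesssim(a_1+|y|)^{-i}$. Outside the cone $|s|\le a_1/4+|y|$ its
derivatives are bounded. There its strain at $y=0$ is the scalar $\omega'(s)$,
so that $|\db v_1|\lesssim|y|$.

A Neumann problem gives a field $v_2$, with $\rho v_2$ a gradient, such that
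$-\dv(\rho v_2)=\delta_{x_2}$ in $\Omega$ and $\rho v_2\cdot\mathbf n=-b$ on
$\partial\Omega$. Let $\psi_2$ be $(1-\gamma(y/\delta))v_21_\Omega$, multiplied
by a cutoff which rises from $0$ to $1$ as $|z-x_2|$ goes from $a_2/4$ to
$a_2/2$. For $\psi=\psi_1+\psi_2$ we obtain
\begin{equation}\label{source}
-\dv(\mu\psi)=p_b-\lambda_1+\lambda_2+O(\delta),
\end{equation}
where $\lambda_2$ is supported in $|z-x_2|\le a_2/2$. The error includes the
bulk term $\dv(\rho\psi_1)$. This is $O((a_1+y)^{-1})$ in the cone and $O(1)$
in the rest of the layer $0<y<2\delta$, so its $L^1$ norm is $O(\delta)$.

Let $S=S_t$ be the time $t$ flow of $\psi$. It preserves $\Omega$ and the wall,
and $t|D\psi|\lesssim Q/n$. Near $x_i$ it moves points by $O(a_iQ/n)$. Hence
$\chi'=\chi\circ S^{-1}$ is also a sum of two cuts of size $n$. Now
\[
\mu-S^{-1}_\#\mu=-\int_0^t(S_{-t'})_\#\dv(\mu\psi)\,dt' .
\]
During the flow, $\lambda_1$ and $\lambda_2$ stay in $\{\chi=1\}$, and $p_b$
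changes by $O(\delta+t/\delta)=O(\delta)$. Also $\|\chi p_b\|_1\lesssim\delta$.
As $Q\delta\le1$, (\ref{source}) gives
\begin{equation}\label{xi}
\xi:=(1-\chi)N(\mu-S^{-1}_\#\mu)=Q\,p_b+O(1).
\end{equation}
Taking total masses shows that $N\int(\chi-\chi')\,d\mu=O(1)$.

{\it The exchange.} Assume that $Z$ and $Z'$ are good and satisfy (\ref{iso}),
and that $|Sz_j-z_k'|\ge e^{-K}$ for all $j,k$. All this holds w.o.p. Apply
Lemma \ref{L2} to the two cuts of $\chi$ in $Z$, and to the two cuts of
$\chi'$ in $Z'$. This gives sets $I\subset Z$, $I'\subset Z'$ and fields
$e,e'$. The cardinalities of $I$ and $I'$ differ by $O_\prec(n^{3/8})$. We
equalize them by adding to the smaller set some particles from outside the
supports of the cuts, which we call exceptional. Define two new $N$-point
configurations by
\[
\tilde Z=S(Z\setminus I)\cup I',\qquad
\tilde Z'=S^{-1}(Z'\setminus I')\cup I .
\]
This map can be undone once we know which particles were exceptional, and which
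particles in the seams changed copy. It is therefore
$\exp O_\prec(n^{3/4})$-to-one.

{\it The cost of the flow.} The supports of $1-\chi$ and $1-\chi'$, together
with their trajectories, stay at distance at least $0.9a_i$ from $x_i$. On this
set the points of the cone have $|y|\gtrsim a_1$. The construction of $\psi$
and (\ref{loc}) give the following bounds, in which $h$ runs over dyadic
values.
\begin{center}
\begin{tabular}{lll}
region & $|D^i\psi|\lesssim$ & weight $\prec$\\ \hline
$|z-x_2|\approx h$, $\ a_2\lesssim h\lesssim1$, $\ y>2\delta$ & $h^{-1-i}$ &
$Nh^2$\\
$\delta\le y\le2\delta$ & $\delta^{-i}$ & $N\delta$\\
$-2\delta\le y\le-\delta$ & $\delta^{-i}$ & $\delta^{-1}$\\
cone, $\ |y|\approx h$, $\ a_1\lesssim h\lesssim\delta$ & $h^{-i}$ & $1+Nh^2$\\
rest of $|y|\le\delta$ & $1$ & $N$
\end{tabular}
\end{center}
Summing over these regions bounds the second order terms in (\ref{piola}) and
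(\ref{flow}):
\begin{equation}\label{second}
t^2\int_{\{\chi<1\}}M\,\big(|E|^2dA+d\nu\big)\prec Q^2/n=n^{7/8}.
\end{equation}

For the first order term, write
$\db\psi=\gamma\,\db v_1+v_1\,\db\gamma+\db\psi_2$, and integrate the conjugate
of each part against $(1-\chi)^2E^2$. The first part is $O(\delta)$ outside the
cone. Taking absolute values, it contributes
\[
O_\prec\Big(N\delta+\sum_hh^{-1}(1+Nh^2)\Big)=O_\prec(N\delta+N/n).
\]
Outside $\Omega$ the second part contributes $O_\prec(\delta^{-2})$. Inside
$\Omega$ the second and third parts are covered by (\ref{iso}), which gives
$O_\prec(N(N^{-1/160}+r/\delta+r/a_2))$. Multiplying by $t$, and using
(\ref{piola}), (\ref{flow}) and (\ref{second}), we find
\begin{equation}\label{elastic}
\|S_*((1-\chi)E)\|^2=\|(1-\chi)E\|^2+O_\prec(QN^{-1/160}).
\end{equation}

We also need the one-body terms. Replacing the indicator of $Z\setminus I$ by
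$1-\chi$ affects $O_\prec(n^{3/4})$ particles, and the table gives
$t\|\Delta((1-\chi)\dv\psi)\|_1\lesssim Qn^{-3/4}$. So by (\ref{lin}),
\[
t\sum_{z_j\notin I}\dv\psi(z_j)=Q\int(1-\chi)\dv\psi\,d\mu+O_\prec(Qn^{-1/4}).
\]
The second copy gives the same expression with $t,Q,\chi$ replaced by
$-t,-Q,\chi'$. The two integrals cancel up to $O(Q^2/n)$, because
$N\int|\chi-\chi'|\,d\mu\lesssim Q$. Together with (\ref{flow}) and
(\ref{second}), this shows that the logarithm of the Jacobian of
$(Z,Z')\mapsto(\tilde Z,\tilde Z')$ is $O_\prec(n^{7/8})$. The same holds for
the sum, over both copies, of the logarithms in (\ref{thomson}).

{\it The energy.} The smeared charge of $\tilde Z$ satisfies
\[
\tilde\nu-N\mu=S_\#\big(\nu^\eta_{Z\setminus I}-(1-\chi)N\mu+\xi\big)
+\big(\nu'^{\,\eta}_{I'}-\chi'N\mu\big).
\]
By Lemma \ref{L2}, an admissible field in (\ref{thomson}) is therefore
\[
\tilde E=S_*\big((1-\chi)E-e+e_0\big)+\chi'E'+e',\qquad
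e_0=-\nabla g*\xi_0/2\pi .
\]
Here $\xi_0$ is $\xi$ plus the terms $q\lambda_B$ and the exceptional charges,
taken with the appropriate signs, and pulled back by $S$ if they come from
$Z'$. It has mass zero because $\tilde Z$ has $N$ particles.

By (\ref{xi}), $\|\xi_0-Qp_b\|_1\prec n^{3/8}$. This difference consists of
$O_\prec(n^{3/8})$ smeared unit charges, together with measures whose area or
arc length densities are at most $N^C$. Its potential is thus
$O_\prec(n^{3/8})$, and its energy is $O_\prec(n^{3/4})$. Since
$Q\delta^{1/2}\le1$, we obtain
\[
\|e_0\|\prec n^{3/8},\qquad
2\pi\int E\cdot e_0=\int\Phi\,d\xi_0=Q\,D(b)(Z)+O_\prec(n^{3/8}).
\]

Now expand $\|\tilde E\|^2$, using the bilinear form of (\ref{piola}). The
fields $S_*((1-\chi)E)$ and $\chi'E'$ overlap only on the seams, where their
product integrates to $O_\prec(n^{3/4})$. Apart from $\int E\cdot e_0$, every
term containing $e$, $e'$ or $e_0$ pairs it with a field of norm
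$O_\prec(n^{1/2})$. That field is another of the three, or $E$ or $E'$
restricted to the patches, or is bounded by $C|\beta|(1-\chi)|E|$. With
(\ref{elastic}) we obtain
\[
\pi\|\tilde E\|^2=\pi\|(1-\chi)E\|^2+\pi\|\chi'E'\|^2+Q\,D(b)(Z)
+O_\prec(QN^{-1/160}).
\]
The same holds for $\tilde Z'$, with the copies interchanged and the sign of
$Q\,D(b)$ reversed. We add the two results, and use $(1-\chi)^2+\chi^2\le1$ and
(\ref{thomson}). This gives
\[
H(\tilde Z)+H(\tilde Z')-H(Z)-H(Z')
\le Q\big(D(b)(Z)-D(b)(Z')\big)+O_\prec(QN^{-1/160}).
\]
On the event $D(b)(Z)-D(b)(Z')<-N^{-1/200}$ we may therefore apply
(\ref{peierls}) to the product measure, with $G=\frac12QN^{-1/200}$ and
$G'\prec n^{7/8}=QN^{-1/80}$. This event thus fails w.o.p., and by symmetry so
does the opposite one.
\end{proof}

\medskip
Finally we return to the dipole moment. Let $\Lambda=\overline\Omega$ be an
ellipse with semi-axes $A$ and $B$ along the real and imaginary axes, and take
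$f(z)=\Re z$. The two integrals in (\ref{sigma}) are $\pi AB$ and $\pi A^2$.
Under the hypotheses of Theorem \ref{T1} we conclude that
\begin{equation}\label{dipole}
\Var\sum_j\Re z_j\to\frac{A(A+B)}{2\Gamma},\qquad
\frac{\Gamma}{{\rm area}(\Omega)}\Var\sum_j\Re z_j\to\frac{A+B}{2\pi B}.
\end{equation}
The second quantity is the dielectric susceptibility studied in \cite{CPR}, and
its limit is the electrostatic value for a conducting ellipse. When $A+B=2$,
the first limit agrees with the exact variance found in \cite{Fo} for a soft
edge.

There is also a direct check in the presence of a wall. Take $\Gamma=2$ and
$V=|z|^2/2$, and let $\Lambda$ be the centred disk of radius $A\le1$. The
monomials are orthogonal, with squared norms
$h_l=\int_\Lambda|z|^{2l}e^{-N|z|^2}$, and the determinantal structure gives
$\Var\sum_j\Re z_j=h_N/(2h_{N-1})$. These two integrals concentrate at
$|z|=A$, so the limit is $A^2/2$, as (\ref{dipole}) requires.

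\begin{thebibliography}{99}\small
\bibitem{CPR} Ph.~Choquard, B.~Piller and R.~Rentsch, On the dielectric
susceptibility of classical Coulomb systems I, II, J.~Stat.~Phys.\ {\bf43}
(1986) 197; {\bf46} (1987) 599.
\bibitem{Ja82} B.~Jancovici, Classical Coulomb systems near a plane wall I, II,
J.~Stat.~Phys.\ {\bf28} (1982) 43; {\bf29} (1982) 263.
\bibitem{Ja95} B.~Jancovici, Classical Coulomb systems: screening and
correlations revisited, J.~Stat.~Phys.\ {\bf80} (1995) 445.
\bibitem{Fo} P.J.~Forrester, Fluctuation formula for complex random matrices,
J.~Phys.~A {\bf32} (1999) L159.
\bibitem{RV} B.~Rider and B.~Vir\'ag, The noise in the circular law and the
Gaussian free field, Int.~Math.~Res.~Not.\ (2007) rnm006.
\bibitem{AHM} Y.~Ameur, H.~Hedenmalm and N.~Makarov, Random normal matrices and
Ward identities, Ann.~Probab.\ {\bf43} (2015) 1157.
\bibitem{LS} T.~Lebl\'e and S.~Serfaty, Fluctuations of two dimensional Coulomb
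gases, Geom.~Funct.~Anal.\ {\bf28} (2018) 443.
\bibitem{BBNY} R.~Bauerschmidt, P.~Bourgade, M.~Nikula and H.-T.~Yau, The
two-dimensional Coulomb plasma: quasi-free approximation and central limit
theorem, Adv.~Theor.~Math.~Phys.\ {\bf23} (2019) 841.
\bibitem{Se} S.~Serfaty, Gaussian fluctuations and free energy expansion for
Coulomb gases at any temperature, arXiv:2003.11704.
\bibitem{BLS} P.~Bourgade, P.~Le Doussal and G.~Schehr, Linear statistics in
the Coulomb gas: cumulants beyond rotational invariance, arXiv:2610.33659.
\bibitem{ACCL} Y.~Ameur, C.~Charlier, J.~Cronvall and J.~Lenells, Exponential
moments for disk counting statistics at the hard edge of random normal
matrices, J.~Spectr.~Theory {\bf13} (2023) 841.
\bibitem{SF} B.-J.~Shen and P.J.~Forrester, Large $N$ expansions of the
partition function for Coulomb systems on the surface of a cylinder,
arXiv:2609.12487.
\bibitem{JV} K.~Johansson and F.~Viklund, Coulomb gas and the Grunsky operator
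on a Jordan domain with corners, arXiv:2309.00308.
\bibitem{CJ} K.~Courteaut and K.~Johansson, Partition function for the 2d
Coulomb gas on a Jordan curve, arXiv:2304.09726.
\bibitem{JW} K.~Johansson and T.~Wolfs, Limit theorems for Coulomb gases on a
Jordan curve in an external potential, arXiv:2609.20675.
\bibitem{AS} S.~Armstrong and S.~Serfaty, Local laws and rigidity for Coulomb
gases at any temperature, Ann.~Probab.\ {\bf49} (2021) 46.
\bibitem{AR} Y.~Ameur and J.L.~Romero, The planar low temperature Coulomb gas:
separation and equidistribution, Rev.~Mat.~Iberoam.\ {\bf39} (2023) 611.
\bibitem{Th} E.~Thoma, A maximum principle for the Coulomb gas: microscopic
density bounds, confinement estimates, and high temperature limits, preprint
(2025).
\bibitem{Op} I.~Oppenheim, Local spectral expansion approach to high
dimensional expanders I, Discrete Comput.~Geom.\ {\bf59} (2018) 293.
\bibitem{ALOV} N.~Anari, K.~Liu, S.~Oveis Gharan and C.~Vinzant, Log-concave
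polynomials II, Ann.~of Math.\ {\bf199} (2024) 259.
\bibitem{Sc} I.J.~Schoenberg, Metric spaces and positive definite functions,
Trans.~Amer.~Math.~Soc.\ {\bf44} (1938) 522.
\end{thebibliography}

\end{document}
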